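# The Complexity of Multivariate Queries in Tree-Shaped Credal Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Credal sum-product networks attach sets of weights to a sum-product network, and are used to measure the sensitivity of its inferences. Mauá, Conaty, Cozman, Poppenhaeger and de Campos showed that in tree-shaped networks the lower and upper conditional expectations of a univariate function can be computed in polynomial time. They asked what happens with several variables. In this work, we answer that question for every fixed tuple of domain sizes. When the local sets are given by intervals or by lists of points, we compute exact bounds in time $N^{O(\log N)}$, where $N$ is the input length. The height of the network and the domain of one query variable may be unbounded. With intervals, the time is polynomial for two variables of which one is binary, and for three binary variables. In every other multivariate case, the exponent is optimal up to a constant factor under the Exponential Time Hypothesis. When the local sets are given by arbitrary linear inequalities, credal dominance is coNP-complete already for two binary class variables.

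*Keywords:* Sum-product networks, imprecise probability, conditional expectations, credal classification, quasi-polynomial time.

## 1. Introduction

Sum-Product Networks (SPNs) describe a probability distribution by a circuit of mixtures and factorizations, from which any marginal probability is obtained in a single pass [19]. Their weights are usually estimated from data, so one would like to know how far a conclusion moves when the weights are perturbed.

Mauá et al. [12] introduced *Credal Sum-Product Networks* (CSPNs) for this purpose. The weights of each sum node range over a polytope, and inference asks for the extreme values of a quantity over all choices. Their central algorithmic result concerns tree-shaped networks, which standard learning procedures produce [5]: conditional expectations of a function of *one* variable can be bounded exactly in polynomial time [12, Theorem 3]. They also prove that credal dominance is coNP-hard when the number of class variables is unbounded [12, Theorem 5]. Queries on multiple variables in tree-shaped networks are listed there as an open question.

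Later work has relied on special queries or special structures. Villanueva Llerena and Mauá [21] study the robustness of most probable configurations in selective networks. Mattei et al. [11] treat single-variable conditionals in credal sentential decision diagrams. Montalván Hernández et al. [17] handle functions that factorize over the variables, and prove NP-hardness for unrestricted circuits. Detavernier and De Bock [4] compute lower expectations in generative forests. To our knowledge, the complexity for an arbitrary function of even two binary variables has remained open.

In this work, we determine the complexity for any fixed number of query variables with fixed domains. It depends on the format of the local polytopes and on the *split size* of the query. This is the largest $d$ such that the query variables can be divided into two groups with at least $d$ joint configurations each. Table 1 summarizes the results.

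| Local sets | $d=1$ [12] | $d=2$ | Fixed $d\ge3$ |
|---|---|---|---|
| Intervals | polynomial | polynomial | $N^{\Theta(\log N)}$ |
| Lists of points | polynomial | $N^{\Theta(\log N)}$ | $N^{\Theta(\log N)}$ |
| Linear inequalities | polynomial | NP-hard | NP-hard |

Table 1: Cost of exact lower and upper conditional expectations in tree-shaped CSPNs. The last two columns are proved here. The quasi-polynomial lower bounds exclude time $N^{o(\log N)}$ under the Exponential Time Hypothesis.

Several of our tools come from elsewhere. Propagating extreme points is a classical technique for credal networks [13]; our task is to bound their number. Bounds of the form $n^{\Theta(\log n)}$ are known for parametric shortest paths, through Gusfield [6] and Carstensen [2] for one parameter, and through Chillara, Gajjar and Raja for several (see the account in [15]). Hrubeš and Yehudayoff [7] study projections of polytopes built by Minkowski sums and convex hulls. A credal sum node can in addition choose how to *rescale* its children, and this operation drives our lower bounds. Our upper bound combines edge directions [18], tree contraction [16], and Megiddo's idea of resolving the comparisons of a parallel computation in batches [14]. The lower bounds build polygons with many vertices recursively, in the spirit of [1, 9, 22].

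Section 2 fixes the notation. In Section 3 we bound the number of extreme likelihood vectors of a subnetwork. Section 4 turns this bound into an algorithm for conditional expectations and states the matching lower bounds. Credal classification is treated in Section 5, and Section 6 lists what remains open. The reductions are in the appendices.

## 2. Credal Sum-Product Networks

All variables take finitely many values, and at least two. For an index set $\mathcal A$, we write $|X_{\mathcal A}|$ for the number of configurations of $X_{\mathcal A}$, with $|X_\emptyset|=1$.

An SPN is a rooted acyclic graph whose leaves are indicators of events $X_i=x_i$ and whose internal nodes compute products or convex combinations. The *scope* of a node is the set of variables below it. The children of a sum node have equal scopes, and those of a product node have disjoint scopes. For a partial assignment $e$, the input $\lambda^e$ sets to zero the indicators that contradict $e$ and sets all others to one. With weights $\mathbf w$, node $i$ then has value $S^i_{\mathbf w}(\lambda^e)$. The value at the root is $\mathbb P_{\mathbf w}(e)$.

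In a CSPN, the weight vector of each sum node $i$ is chosen independently from a nonempty rational polytope $\mathcal C_i$ in the probability simplex, called its *local set*. We distinguish three formats:

**Intervals:** $\mathcal C_i$ is cut out of the simplex by lower and upper bounds on individual weights.

**Lists:** $\mathcal C_i$ is the convex hull of explicitly listed points.

**Inequalities:** $\mathcal C_i$ is given by arbitrary linear constraints.

The first format includes the $\epsilon$-contamination of a probability vector $u$, which consists of the vectors $(1-\epsilon)u+\epsilon v$ with $v$ in the simplex.

A network is *tree-shaped* if no internal node has two parents. By duplicating leaves and regrouping products, we may assume that such a network is a tree in which every product node has exactly two children.

A query consists of evidence $X_{\mathcal E}=e$ and a rational table $f$ over variables $X_{\mathcal Q}$, with $\mathcal Q\cap\mathcal E=\emptyset$. We write $N$ for the total bit length of the network and the query. The goal is to compute

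$$\mu^*=\min_{\mathbf w}\mathbb E_{\mathbf w}(f\mid e).$$

Upper expectations follow by negating $f$. As in [12], we assume $\min_{\mathbf w}\mathbb P_{\mathbf w}(e)>0$.

The *split size* of the query is

$$d(\mathcal Q)=\max_{\mathcal A\subseteq\mathcal Q}\ \min\{|X_{\mathcal A}|,|X_{\mathcal Q\setminus\mathcal A}|\}.$$

A univariate query has split size 1. The split size is 2 exactly for two variables of which at least one is binary, and for three binary variables. It is bounded for any bounded number of variables with bounded domains, and remains so if one variable with an arbitrary domain is added. Since $d(\mathcal Q)\ge2^{\lfloor|\mathcal Q|/2\rfloor}$, bounded split size implies bounded $|\mathcal Q|$.

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3SAT on $v$ variables cannot be decided in time $O(2^{cv})$ [8]. We use standard facts on linear programming and rational arithmetic from [20].

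## 3. Likelihood Vectors

Consider a tree-shaped CSPN specified by intervals or lists. Let $\mathcal Q_i$ index the query variables in the scope of node $i$, and let $D_i=|X_{\mathcal Q_i}|$. The *likelihood vector* of $i$ has one entry $S^i_{\mathbf w}(\lambda^{x,e})$ for each configuration $x$ of $X_{\mathcal Q_i}$. Let $P_i\subseteq\mathbb R^{D_i}$ be the convex hull of these vectors over all $\mathbf w$, and put

$$L^i(g)=\min_{p\in P_i}\langle g,p\rangle .$$

The likelihood vector is affine in the weights of each single sum node. Hence every vertex of $P_i$ is attained by choosing vertices of the local sets, and has bit length polynomial in $N$.

Different children share no weights, and weights are nonnegative. At a sum node we therefore have

$$L^i(g)=\min_{w\in\mathcal C_i}\sum_j w_jL^j(g). \tag{1}$$

At a product node with children $j$ and $k$,

$$P_i=\operatorname{conv}\{p\otimes q:\ p\in\operatorname{ext}P_j,\ q\in\operatorname{ext}P_k\}, \tag{2}$$

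where $\operatorname{ext}$ denotes the set of vertices. If $\mathcal Q_k=\emptyset$, then $P_k$ is an interval of nonnegative numbers. In that case (2) gives an instance of (1), with the single child $j$ and $\mathcal C_i=P_k$.

For each local set we can list a set $\Delta_i$ of $O(N^2)$ vectors that contains a direction of every edge. For lists, take the differences of listed points. For intervals, take the differences of unit vectors, since only two coordinates vary along an edge. A vertex is optimal for a linear objective exactly when no incident edge improves it. Thus, as in [18]:

> **(E)** The signs of $\langle c,u\rangle$, for $u\in\Delta_i$, determine which vertices of $\mathcal C_i$ minimize $\langle c,\cdot\rangle$.

We also use the standard fact that $m$ linear forms have at most $(2m+1)^D$ sign vectors on $\mathbb R^D$. The *cells* of a family of nonzero forms are the nonempty sets on which all forms have prescribed nonzero signs. For fixed $D$, a point in each cell can be found in polynomial time, by inserting the forms one at a time and solving linear programs.

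The vertices of $P_i$ can now be computed from the leaves upward. At a product node, form the candidates in (2). At a sum node, proceed as follows.

1. Enumerate the cells of the forms $\langle g,p-p'\rangle$, where $p\ne p'$ are vertices of the same child. Each cell determines a tuple $(p_j)_j$ with one minimizing vertex per child.
2. For each tuple, enumerate the cells of the nonzero forms among $\langle g,\sum_j u_jp_j\rangle$, $u\in\Delta_i$. For a point $g'$ in each cell, find a vertex $w$ of $\mathcal C_i$ minimizing $\sum_jw_j\langle g',p_j\rangle$, and record the candidate $\sum_jw_jp_j$.

In both cases, discard by linear programming the candidates that are not vertices of their convex hull.

To analyze this procedure we isolate recursion (1). A *min-tree* in dimension $D$ is a rooted tree with a function $L^i:\mathbb R^D\to\mathbb R$ at each node. At a leaf, $L^i$ is a minimum of at most $M$ linear forms. At an internal node, $L^i$ is given by (1) for some polytope $\mathcal C_i$ of nonnegative vectors, with edge directions $\Delta_i$.

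**Lemma 1.** *Consider a min-tree with at most $n\ge2$ nodes and $|\Delta_i|\le n$ for all $i$. Then $\mathbb R^D$ can be partitioned into $M^{2D}n^{O(D\log n)}$ regions, on each of which the root function agrees with a linear form.*

*Proof.* Write $|i|$ for the number of nodes in the subtree of $i$. For a descendant $k$ of $i$, possibly $i$ itself, let $H^{ik}(g,y)$ be the value at $i$ when the value at $k$ is replaced by the real number $y$. For fixed $g$, this is a nondecreasing, concave, piecewise linear function of $y$.

We first show that it has at most $B=n^2+1$ pieces. If $k$ is a child of $i$, each test in (E) is affine in $y$, so there are at most $n$ breakpoints. Breakpoint counts are subadditive under composition of nondecreasing continuous piecewise linear functions. Indeed, the preimage of a breakpoint of the outer function is empty, a point, or an interval on which the inner function is constant. In the last case its finite endpoints are already breakpoints of the inner function. A path has fewer than $n$ arcs, which proves the claim.

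We now build successively finer partitions. After stage $t$, every region $Z$ will have two properties:

- **(I)** If $i$ is a leaf or $|i|\le2^t$, then $L^i$ agrees on $Z$ with a linear form.
- **(II)** If $k$ is a descendant of $i$ and $|i|-|k|\le2^t$, there is a list of at most $B$ pairs $(\alpha,p)$, with $\alpha\ge0$, such that $H^{ik}(g,y)=\min_{(\alpha,p)}(\alpha y+\langle g,p\rangle)$ for all $g\in Z$ and $y\in\mathbb R$.

To *refine* a region by a family of linear forms is to split it according to their signs. The family may depend on the region. For stage $t=-1$, refine $\mathbb R^D$ by the pairwise differences of the forms at each leaf. This gives at most $(3nM^2)^D$ regions and establishes (I). Property (II) concerns only $H^{ii}(g,y)=y$. Suppose now that stage $t-1$ is complete.

*Establishing (I).* Let $2^{t-1}<|i|\le2^t$, and choose a lowest descendant $k$ of $i$ with $|k|>2^{t-1}$. If $k$ is a leaf, then $L^k$ is already linear. Otherwise the functions at its children are linear, and refining by the tests in (E) makes $L^k$ linear. Since $|i|-|k|<2^{t-1}$, the function $L^i(g)=H^{ik}(g,L^k(g))$ is now a minimum of at most $B$ linear forms. Refining by their differences makes it linear. Each of these two refinements is done for all such $i$ simultaneously.

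*Establishing (II).* Let $2^{t-1}<|i|-|k|\le2^t$. On the path from $i$ to $k$, let $a$ be the last node with $|i|-|a|\le2^{t-1}$, and let $b$ be the next node. Then $|b|-|k|<2^{t-1}$, so lists for $H^{ia}$ and $H^{bk}$ are available. The siblings of $b$ have size at most $2^t$, so their functions have just been made linear.

Each test at $a$ thus has the form $u_by+\langle g,r_u\rangle$ for a fixed vector $r_u$. Refine by the forms $\langle g,r_u\rangle$ with $u_b=0$, and by the pairwise differences of the roots $-\langle g,r_u\rangle/u_b$ with $u_b\neq0$. Within a new region, the tests pass through the same sequence of at most $2n+1$ sign vectors as $y$ increases. Choosing one optimal vertex for each sign vector gives a list of length at most $2n+1$ for $H^{ab}$.

All slopes are nonnegative, so substitution in

$$H^{ik}(g,y)=H^{ia}\big(g,H^{ab}(g,H^{bk}(g,y))\big)$$

gives a list of length at most $(2n+1)B^2$. It remains to shorten this list. A pair $(\alpha,p)$ contributes a piece to $H^{ik}(g,\cdot)$ exactly when the point $(\alpha,\langle g,p\rangle)$ is a vertex of the lower convex hull of all these points. The abscissas are constant. So the lower hull, and the coincidences between points, are determined by the signs of differences of ordinates and by the orientations of triples. These are signs of linear forms in $g$. Refine by all of them and keep one pair for each piece. At most $B$ pairs remain. Again, each of the two refinements is done for all pairs $(i,k)$ simultaneously.

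A stage therefore consists of four refinements by $n^{O(1)}$ forms per region. It multiplies the number of regions by $n^{O(D)}$. After stage $\lceil\log_2n\rceil$, property (I) applies to the root. □

For intervals in the plane the count is polynomial.

**Lemma 2.** *Consider a min-tree in dimension 2 with at most $n$ nodes. Suppose that each internal node has a single child or a local set given by intervals. On each of the lines $g=(1,\tau)$ and $g=(-1,\tau)$, the root function has at most $n^2M$ pieces.*

*Proof.* Let $T_i$ be the number of pieces of $L^i$ on one of the lines. A concave function on an interval has constant sign on each of the subintervals left by removing at most two suitable points. Hence a node with a single child $j$ satisfies $T_i\le T_j+2\le(\sqrt{T_j}+1)^2$.

Now consider a node with an interval local set, and two children $j,k$ with $T_j\le T_k$. On each piece of $L^j$, the difference $L^k-L^j$ is concave. So $2T_j$ additional cuts make its sign constant on every remaining interval. After doing this for all pairs, (E) gives a single optimal vertex on each interval. Therefore

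$$T_i\le\sum_jT_j+2\sum_{j<k}\min\{T_j,T_k\}\le\Big(\sum_j\sqrt{T_j}\Big)^2 .$$

By induction, $\sqrt{T_i}\le|i|\sqrt M$. □

These two lemmas bound the cost of the procedure:

**Theorem 1.** *Fix $d$. In a tree-shaped CSPN specified by intervals or lists, the vertices of all polytopes $P_i$ with $D_i\le d$ can be listed in time $N^{O(\log N)}$. For intervals and $d=2$, the time is polynomial.*

*Proof.* Every candidate lies in $P_i$, and at product nodes all vertices are candidates by (2). Let $v$ be a vertex at a sum node. It is the unique minimizer of $\langle g,\cdot\rangle$ for an open set of vectors $g$. Choose such a $g$ at which none of the nonzero forms in steps 1 and 2 vanishes. Step 1 finds the tuple that is optimal for $g$. By (E), step 2 finds weights that are optimal for $g$. By (1), the resulting candidate is $v$. So the procedure is correct. For fixed $d$, its cost is polynomial in $N$ and in the largest number of vertices.

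To bound that number, note that if $L^i$ agrees with a linear form on each of $r$ regions, then $P_i$ has at most $r$ vertices. Indeed, the form of each vertex equals $L^i$ on an open set. Finitely many hyperplanes cannot cover that set, so this form is one of the $r$ forms.

Let $V_\kappa$ be the largest number of vertices over nodes with $D_i\le d$ and $|\mathcal Q_i|\le\kappa$. Then $V_0\le2$. For a node $i$ with $|\mathcal Q_i|=\kappa\ge1$, the descendants $j$ with $\mathcal Q_j=\mathcal Q_i$ form a min-tree in dimension $D_i$. Its leaves are indicators, or product nodes both of whose children contain query variables. We may take $M=1$ if $\kappa=1$, and $M\le V_{\kappa-1}^2$ otherwise, by (2). Lemma 1 gives

$$V_1\le N^{O(d\log N)},\qquad V_\kappa\le V_{\kappa-1}^{4d}\,N^{O(d\log N)}.$$

Since $\kappa\le\log_2d$, the first claim follows.

For intervals and $d=2$ we have $\kappa\le1$, so $M=1$. Every nonempty open cone in the plane meets one of the two lines of Lemma 2 in an interval. Hence there are $O(N^2)$ vertices. □

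## 4. Conditional Expectations

The polytope at the root $r$ may have large dimension, because one query variable may have a large domain. We therefore evaluate $L^r(g)$ by a recursion that enumerates only the smaller side of each product.

At a leaf the value is immediate. At a sum node, evaluate the children and solve the linear program (1). At a product node, name the children so that $D_k\le D_j$. If $\mathcal Q_k=\emptyset$ and $P_k=[a,b]$, make one recursive call and return $\min\{aL^j(g),bL^j(g)\}$. Otherwise return

$$\min_{q\in\operatorname{ext}P_k}L^j(g_q),\qquad\text{where } g_q(x)=\sum_{x'}g(x,x')\,q(x'). \tag{3}$$

For a univariate query, case (3) never occurs, and this is the recursion of [12]. In general it leads to our main result:

**Theorem 2.** *Fix $d$. In tree-shaped CSPNs specified by intervals or lists, lower and upper conditional expectations for queries of split size at most $d$ can be computed exactly in time $N^{O(\log N)}$. For intervals and $d=2$, the time is polynomial.*

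*Proof.* The recursion is correct by (1) and (2). At a product node the sets $\mathcal Q_j$ and $\mathcal Q_k$ are disjoint, so $D_k\le d$. Theorem 1 therefore supplies all the vertex lists that are needed. Let $V$ bound their lengths.

Each use of (3) removes a query variable from the current scope. Hence every node is called at most $V^{|\mathcal Q|}$ times, and all numbers have polynomial bit length. As $|\mathcal Q|$ is bounded, one evaluation of $L^r$ takes time polynomial in $N$, in $V$ and in the length of $g$.

The probability of the evidence is positive for all weights. Thus $\mu^*\ge\mu$ if and only if $L^r(f-\mu\mathbf 1)\ge0$. Moreover,

$$\mu^*=\min_{p\in\operatorname{ext}P_r}\frac{\langle f,p\rangle}{\langle\mathbf 1,p\rangle},$$

so $\mu^*$ is a rational number with denominator at most $2^b$, for some $b$ polynomial in $N$. Polynomially many steps of binary search on $[\min f,\max f]$ confine it to an interval of length less than $2^{-2b-1}$. Continued fractions then recover it exactly. □

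In particular, these problems are not NP-hard unless all of NP can be solved in quasi-polynomial time. Yet the running time cannot be substantially improved, and the restriction on the format cannot be dropped:

**Theorem 3.** *Fix any tuple of domain sizes for the query variables, and let $d$ be its split size. Consider deciding whether $\mu^*>0$ in tree-shaped CSPNs.*

1. *If $d\ge3$ and local sets are given by intervals, there is no $N^{o(\log N)}$-time algorithm unless ETH fails. This holds even for the $\epsilon$-contamination of a precise SPN, with one common $\epsilon$ given in the input.*
2. *If $d\ge2$ and local sets are given by lists, there is no $N^{o(\log N)}$-time algorithm unless ETH fails.*
3. *If $d\ge2$ and local sets are given by inequalities, the problem is coNP-hard.*

It suffices to prove part 1 for two ternary variables, and parts 2 and 3 for two binary variables. For any other tuple, divide the query variables into two groups with enough configurations. Represent the values of each of the two original variables by distinct configurations of one group. Then replace each occurrence of an indicator by the corresponding product of indicators, and extend $f$ by zero.

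Part 1 is proved in Appendix B. Parts 2 and 3 follow from Theorem 5 in the next section.

## 5. Credal Classification

A *class* is a configuration of designated class variables. Class $c_1$ *credally dominates* class $c_2$ if

$$\min_{\mathbf w}\big[S_{\mathbf w}(\lambda^{c_1,e})-S_{\mathbf w}(\lambda^{c_2,e})\big]>0 .$$

This says that $\mu^*>0$ for the difference of the indicator functions of the two classes. Credal classification asks for all classes that are not dominated.

Theorem 6 of [12] asserts that classification in tree-shaped networks is polynomial for a bounded number of classes. Its proof appeals to the univariate algorithm, and so covers a single class variable. With several class variables, the answer turns out to depend on the format. For intervals it is positive, whatever the domain sizes:

**Theorem 4.** *In tree-shaped CSPNs specified by intervals, credal classification with $k$ class variables takes time $N^{O(k)}$.*

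*Proof.* There are at most $N^{2k}$ pairs of classes. For a pair $c_1,c_2$, run the procedure of Section 3 on the planar vectors $(S^i_{\mathbf w}(\lambda^{c_1,e}),S^i_{\mathbf w}(\lambda^{c_2,e}))$. Equation (1) is unchanged, and (2) holds with the coordinatewise product. A factor without class variables again acts as a scalar interval.

Let $n$ be the number of nodes. We claim that a node with $\kappa\ge1$ class variables in its scope has a polygon with at most $(2n^2)^{2\kappa-1}$ vertices. Form its min-tree as in the proof of Theorem 1. For $\kappa=1$ we have $M=1$. For $\kappa>1$, each leaf of the min-tree divides the class variables into two nonempty groups, so $M\le(2n^2)^{2\kappa-2}$ by induction. Lemma 2 gives at most $2n^2M$ vertices, which proves the claim. Dominance is decided by inspecting the vertices at the root. □

For the other formats, four classes already rule out polynomial time under the usual assumptions:

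**Theorem 5.** *Consider tree-shaped CSPNs with two binary class variables.*

1. *With lists, neither credal dominance nor credal classification has an $N^{o(\log N)}$-time algorithm unless ETH fails.*
2. *With inequalities, credal dominance is coNP-complete and credal classification is coNP-hard, even for networks of height four over four binary variables.*

All our reductions follow one plan. Two subnetworks, on different variables, each describe a large set of integers by points on or near a parabola. A product node compares the two sets, and the query detects whether they intersect. For the quasi-polynomial bounds, each level of the construction uses two copies of the previous level but multiplies the number of integers by $2^k$. After $k$ levels, a network of size $2^{O(k)}$ describes $2^{k^2}$ integers. The details are in the appendices.

## 6. Conclusion

We extended exact conditional inference in tree-shaped CSPNs from univariate queries to all queries of bounded split size. Under ETH, we identified exactly which fixed tuples of domain sizes admit polynomial time, in each of three formats. For intervals and lists, all remaining tuples have complexity $N^{\Theta(\log N)}$.

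Some questions remain. The constant in our exponent grows quickly with the split size, and we have not tried to optimize it. The lower bounds concern exact answers and use weights with many digits. In particular, the contamination level in Theorem 3 is very small, and we do not know whether a fixed level makes the problem easier. Networks with shared internal nodes are outside the scope of this work.

## Appendix A. Encoding SUBSET SUM by quadratic polynomials

Consider an instance of SUBSET SUM with $k^2$ nonnegative integers and a target $b\ge0$, all of $O(k^2)$ bits. Under ETH, such instances cannot be decided in time $2^{o(k^2)}$. Indeed, ETH excludes time $2^{o(v+c)}$ for 3SAT with $v$ variables and $c$ clauses [8]. The textbook reduction produces $O(v+c)$ integers of $O(v+c)$ bits [3], and we can pad with zeros. It therefore suffices to reduce the instance, in time $2^{O(k)}$, to an inference problem.

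Let $m=2^k$, and let $M$ be the sum of $100m$, $b$ and all the given integers. Divide the integers into $k$ groups of size $k$. Let $a_{s,0},\dots,a_{s,m-1}$ be the subset sums of group $s$. Define

$$R_{k+1}=M,\qquad R_s=R_{s+1}^6,\qquad z_{s,j}=10jR_{s+1}+a_{s,j},$$

and the sets

$$A_0=\{0\},\qquad A_s=A_{s-1}+\{z_{s,j}:0\le j<m\}.$$

We also use a *primed* copy of the whole construction, in which $A'_0=\{b\}$ and every $a_{s,j}$ is replaced by zero.

We need two properties of these sets. First, distinct index sequences give distinct multiples $\sum_{i\le s}10j_iR_{i+1}$ of $10R_{s+1}$, and the remaining terms total at most $M$. So distinct elements of $A_s$ are at least $9R_{s+1}$ apart, and likewise for $A'_s$.

Second, a common element of $A_k$ and $A'_k$ amounts to an equation

$$\sum_s10(j_s-j'_s)R_{s+1}=b-\sum_sa_{s,j_s}.$$

The left side is a multiple of $10M$, and the right side has absolute value less than $M$. So both sides vanish. Hence *$A_k$ and $A'_k$ intersect exactly for yes-instances*.

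Write polynomials of degree at most two as $p(\xi)=p_2\xi^2+p_1\xi+p_0$. Define linear maps and numbers

$$(T^\pm_sp)(\xi)=p(\xi\pm R_s)-R_s^2p_2,\qquad \alpha_{s,j}=\frac{R_s+z_{s,j}}{R_s-z_{s,j}}.$$

The maps preserve leading coefficients and fix constant polynomials. The numbers $z_{s,j}$ increase strictly with $j$ and lie in $[0,R_{s+1}^2]$. So the numbers $\alpha_{s,j}$ increase strictly with $j$ and lie in $[1,1+4R_{s+1}^{-4}]$.

Let $F_0=\{(\xi-x)^2:x\in A_0\}$. Let $F_s$ consist of the polynomials

$$\gamma\,\big[\,T_s^+p+\alpha\,T_s^-q+(1+\alpha)z^2\,\big], \tag{4}$$

where $p,q\in F_{s-1}$ and $(z,\alpha)=(z_{s,j},\alpha_{s,j})$ for some $j$. There are two variants. In the *halved* variant, $\gamma=1/2$ throughout. In the *monic* variant, $\gamma=1/(1+\alpha)$ throughout, and all leading coefficients equal 1.

**Lemma 3.** *In both variants, and also for the primed copy, the following hold for $0\le s\le k$.*

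- *(a) Every $p\in F_s$ has $1\le p_2\le1+8R_{s+1}^{-4}$.*
- *(b) For every $x\in A_s$, some $p\in F_s$ satisfies $p/p_2=(\xi-x)^2+h$ with $h\le0$.*
- *(c) For every $p\in F_s$ and every real $\xi$,*
$$p(\xi)/p_2\ \ge\ \min\{\operatorname{dist}(\xi,A_s),\,4R_{s+1}\}^2-s/M.$$

*Proof.* The case $s=0$ is immediate. Assume the claims for $s-1$. Put $R=R_s$, $\tau=8R^{-4}$ and $\eta=(s-1)/M$. Let $u$ be the polynomial in brackets in (4), so that $u_2=p_2+\alpha q_2\ge2$. We use the identities $R+z=\alpha(R-z)$ and $R(\alpha-1)=z(\alpha+1)$.

For (a), we have

$$1\le\gamma u_2\le\alpha(1+\tau)\le(1+4R_{s+1}^{-4})(1+8R_{s+1}^{-24})\le1+8R_{s+1}^{-4}.$$

For (b), let $x\in A_{s-1}$ and take $p=q=t((\xi-x)^2+h)$ with $t\ge1$ and $h\le0$. Expanding gives

$$u/u_2=(\xi-x-z)^2+h-z^2(1-1/t).$$

This has the required form for $x+z$.

For (c), suppose first that $\operatorname{dist}(\xi,A_{s-1})>3R$. Both points $\xi\pm R$ are then at distance at least $2R$ from $A_{s-1}$. The induction hypothesis gives $u(\xi)/u_2\ge3R^2-\eta\ge(4R_{s+1})^2-\eta$.

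Otherwise $\xi=x+r$ with $x\in A_{s-1}$ and $|r|\le3R$. The elements of $A_{s-1}$ are at least $9R$ apart, so $\operatorname{dist}(\xi\pm R,A_{s-1})=|r\pm R|\le4R$. Hence

$$\begin{aligned}
u(\xi)+\eta u_2&\ge p_2(r^2+2Rr)+\alpha q_2(r^2-2Rr)+(1+\alpha)z^2\\
&=u_2(r-z)^2+2r(R+z)(p_2-q_2)-(u_2-1-\alpha)z^2 .
\end{aligned}$$

By (a) for $s-1$, the second term has absolute value at most $12R^2\tau\le6R^2\tau u_2$. The third has absolute value at most $R^2\tau u_2$. Also $7R^2\tau=56R^{-2}\le1/M$. Therefore $u(\xi)/u_2\ge(r-z)^2-s/M$. Since $x+z\in A_s$, this proves (c). □

We compare the two copies through the bilinear form

$$\beta(p,q)=p_2q_0+p_0q_2-\tfrac12p_1q_1-\tfrac14p_2q_2 .$$

If $p=t((\xi-x)^2+h)$ and $q=t'((\xi-x')^2+h')$, then

$$\beta(p,q)=tt'\big((x-x')^2+h+h'-\tfrac14\big). \tag{5}$$

**Lemma 4.** *In both variants, the minimum of $\beta$ over $F_k\times F'_k$ is at most $-1/4$ for yes-instances and at least $1/5$ for no-instances.*

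*Proof.* For a yes-instance, apply Lemma 3(b) to a common element of $A_k$ and $A'_k$, and use (5) with $t,t'\ge1$.

For a no-instance, take any $p\in F_k$ and $q\in F'_k$, written as above, and put $\xi=(x+x')/2$. The sets $A_k$ and $A'_k$ are disjoint sets of integers, so their distances to $\xi$ add up to at least 1. Lemma 3(c) gives

$$(x-x')^2+h+h'\ \ge\ \frac{p(\xi)}t+\frac{q(\xi)}{t'}\ \ge\ \frac12-\frac{2k}M\ \ge\ 0.48 .$$

The claim follows from (5). □

## Appendix B. Proof of the lower bound for contaminated networks

*Proof of Theorem 3, part 1.* We use the halved variant. We first express the choice of $j$ in (4) through intervals, and then convert the result into a contaminated SPN.

**Expressions.** An *expression* is a tree with polynomials at its leaves. Its internal nodes are sums $G_1+G_2$ and *scalings* $[1,\rho]\cdot G$ with $\rho>1$. A *value* is obtained by choosing, independently at each scaling, a multiplier in its interval. A fixed linear map is applied to an expression by applying it to the leaves.

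Let $E_0$ be the single polynomial in $F_0$. At level $s$, we omit the index $s$ from $z_{s,j}$ and $\alpha_{s,j}$, and put

$$c_j=(1+\alpha_j)z_j^2=R_s^2\frac{(\alpha_j-1)^2}{\alpha_j+1},\qquad
\theta_j=\frac{c_j-c_{j-1}}{\alpha_j-\alpha_{j-1}},\qquad v_j=c_j-\alpha_j\theta_j .$$

The function $(\alpha-1)^2/(\alpha+1)$ is strictly convex, so the slopes $\theta_j$ increase with $j$. Using two separate copies of $E_{s-1}$, define

$$\begin{aligned}
G_0&=\alpha_0T_s^-E_{s-1}+c_0,\\
G_j&=v_j+[1,\alpha_j/\alpha_{j-1}]\cdot(G_{j-1}-v_j)\qquad(1\le j<m),\\
E_s&=\tfrac12\,(T_s^+E_{s-1}+G_{m-1}).
\end{aligned}$$

We claim that every linear functional $\ell$ with $\ell(1)=1$ has the same minimum over the values of $E_s$ as over $F_s$. Put $\phi_j(y)=\min_{i\le j}(\alpha_iy+c_i)$. For $y\ge-\theta_j$ we have $\phi_j(y)=\phi_{j-1}(y)\ge v_j$. For $y\le-\theta_j$ we have

$$\phi_{j-1}(y)-v_j=\alpha_{j-1}(y+\theta_j)\le0,\qquad \phi_j(y)-v_j=\alpha_j(y+\theta_j).$$

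In both cases,

$$\phi_j(y)=v_j+\min_{1\le\rho\le\alpha_j/\alpha_{j-1}}\rho\,(\phi_{j-1}(y)-v_j).$$

Hence the minimum of $\ell$ over $G_j$ is $\phi_j(y)$, where $y$ is the minimum of $\ell\circ T_s^-$ over $E_{s-1}$. The functionals $\ell\circ T_s^\pm$ also send the constant polynomial 1 to 1. Comparing with (4) proves the claim by induction on $s$.

All leaves have nonnegative leading coefficient, and all values of $E_k$ and $E'_k$ have positive leading coefficient. Since $\beta$ is symmetric and $\beta(1,q)=q_2$, we can apply the claim to each argument of $\beta$ in turn. So Lemma 4 holds for the values of $E_k$ and $E'_k$.

These expressions have $O(2^km)=O(4^k)$ nodes. Each leaf is obtained by applying $O(k)$ linear maps to a polynomial, where all entries have $O(6^k\log M)$ bits. Their total length $B$ is therefore $2^{O(k)}$.

**Positive coordinates.** Add $\omega\xi^2$ to every leaf, with $\omega>0$. All products of multipliers and all coefficients of values are bounded by $2^{O(B)}$. So we can choose $\omega$ with $O(B)$ bits such that, for every choice of multipliers, $\beta$ changes by at most $1/20$. Every leaf now has positive leading coefficient.

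Consider the basis

$$b_0=\xi^2+K\xi,\qquad b_1=\xi^2+K,\qquad b_2=\xi^2-K\xi-K.$$

The coordinates $u_0,u_1,u_2$ of a polynomial $p$ satisfy

$$u_0+u_1+u_2=p_2,\qquad u_0-u_2=p_1/K,\qquad u_1-u_2=p_0/K.$$

Thus, for a suitable $K$ with $O(B)$ bits, every leaf has positive coordinates. The query is $f(x,x')=\beta(b_x,b_{x'})$, on two ternary variables $X$ and $X'$.

**The network.** Let $\sigma>0$ be a small rational, to be fixed below, and let $\epsilon=\sigma^2$. Give each scaling two binary evidence variables of its own, both observed to equal 1. Write $\mathrm{Ber}(Y,\pi)$ for a new sum node with weight $\pi$ on the indicator of $Y=1$ and weight $1-\pi$ on that of $Y=0$.

For each subexpression $G$ of $E_k$ we define a positive number $\Lambda_G$ and a precise SPN $S^G$. Its scope consists of $X$ and the evidence variables of $G$.

- If $G$ is a leaf with coordinates $u_x$, put $\Lambda_G=\sum_xu_x$. Then $S^G$ mixes the indicators of $X$ with weights $u_x/\Lambda_G$.
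- If $G=[1,\rho]\cdot G_1$, with new variables $Y$ and $Z$, put $\Lambda_G=(\rho-1)\Lambda_{G_1}$. Then $S^G$ is the product of $S^{G_1}$, the indicator of $Z=1$, and $\mathrm{Ber}(Y,\pi)$ with $\pi=\epsilon/((\rho-1)(1-\epsilon))$. We call this last node *active*.
- If $G=G_1+G_2$, put $\Lambda_G=\Lambda_{G_1}+\Lambda_{G_2}$. Multiply $S^{G_1}$ by $\mathrm{Ber}(Y,\sigma)$ for every evidence variable $Y$ of $G_2$, and symmetrically for $S^{G_2}$. Then $S^G$ mixes the two results with weights $\Lambda_{G_1}/\Lambda_G$ and $\Lambda_{G_2}/\Lambda_G$.

Do the same for $E'_k$, with $X'$ and separate evidence variables. Let $S$ be the product of the two networks. It is a valid tree-shaped SPN. Its number $\nu$ of sum nodes is polynomial in $B$ and does not depend on $\sigma$. We take $\sigma\le1/\nu$ small enough that every $\pi$ is less than 1 and every weight of a non-active node is at least $\sigma$. Now contaminate every sum node by $\epsilon$. The lower probability of the evidence is positive.

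At an active node, the weight of $Y=1$ ranges exactly over $\frac{\epsilon}{\rho-1}[1,\rho]$. Choices of active weights thus correspond to choices of multipliers. Suppose for the moment that all other weights keep their original values, and let $r(G)$ be the number of scalings in $G$. By induction, the likelihood vector of $S^G$ is $\epsilon^{r(G)}/\Lambda_G$ times the coordinate vector of the corresponding value of $G$. If $p$ and $q$ are the values of $E_k$ and $E'_k$, we get

$$\frac{\Lambda_{E_k}\Lambda_{E'_k}}{\epsilon^{\,r(E_k)+r(E'_k)}}\sum_{x,x'}f(x,x')\,S_{\mathbf w}(\lambda^{x,x',e})=\beta(p,q). \tag{6}$$

Contamination changes each non-active weight by at most $\sigma^2$, hence by a factor in $[1-\sigma,1+\sigma]$. Each $S_{\mathbf w}(\lambda^{x,x',e})$ is a sum of nonnegative products of at most $\nu$ weights, so its relative change is at most $2\nu\sigma$. The left side of (6) therefore changes by at most $2\nu\sigma\,p_2q_2\max|f|$. A choice of $\sigma$ with polynomially many bits in $B$ meets the earlier requirements and makes this at most $1/20$.

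The two errors total at most $1/10$. By Lemma 4, $\mu^*$ is negative for yes-instances and positive for no-instances. The reduction takes time $2^{O(k)}$, so an $N^{o(\log N)}$-time algorithm would decide SUBSET SUM in time $2^{o(k^2)}$. □

## Appendix C. Proof of the lower bounds for four classes

*Proof of Theorem 5.* Both parts use the same comparison step. It adapts two devices from the proof of [12, Theorem 5]: a difference of class probabilities that behaves like a quadratic, and an extra branch at the root that supplies the threshold.

**The comparison.** Let $F$ and $F'$ be finite sets of monic quadratics such that $\min_{F\times F'}\beta$ has absolute value at least $1/5$. Write their elements as $p=\xi^2-2x\xi+y$ and $q=\xi^2-2x'\xi+y'$. Let $K\ge1$ bound $|x|,|y|,|x'|,|y'|$, and put $\delta=1/(100K^2)$. Define linear maps $U=(U_1,U_0)$ and $U'=(U'_1,U'_0)$ by

$$\begin{aligned}
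U(p)&=\big(p_2-\delta p_1+\delta^2p_0,\ \ \tfrac43(p_2-\delta p_1/2)\big),\\
U'(q)&=\big(q_2+\delta q_1+\delta^2q_0,\ \ \tfrac32(q_2+\delta q_1/2)\big).
\end{aligned}$$

On monic polynomials obeying the bound $K$, the numbers $U_1$, $\frac34U_0$, $U'_1$ and $\frac23U'_0$ lie in $[0.97,1.03]$. Expansion gives

$$U_1(p)U'_1(q)-U_0(p)U'_0(q)+1-\tfrac{\delta^2}4
=\delta^2\big[\beta(p,q)+2\delta(xy'-x'y)+\delta^2yy'\big]. \tag{7}$$

The last two terms in brackets total less than $1/20$ in absolute value.

Say that a CSPN on binary variables $X,Y$ *represents $F$ with factor $\kappa>0$* if its likelihood vectors for the values $X=1$ and $X=0$, under evidence $Y=1$, have convex hull $\kappa\operatorname{conv}U(F)$. Suppose we have such a network, and another on $X',Y'$ that represents $F'$ through $U'$ with the same factor. Join them by a product node. Mix this node with the product of the indicators of $X=1$, $X'=1$, $Y=1$ and $Y'=1$, using precise weights in the ratio $1:\kappa^2(1-\delta^2/4)$.

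Take $X,X'$ as class variables and $Y=Y'=1$ as evidence. By bilinearity, the minimum difference between the joint probabilities of classes $(1,1)$ and $(0,0)$ with the evidence is a positive multiple of the minimum of (7) over $F\times F'$. So $(1,1)$ dominates $(0,0)$ exactly when $\min_{F\times F'}\beta>0$.

Moreover, $U_0>U_1>0$ and $U'_0>U'_1>0$. The evidence thus has positive lower probability, and neither $(1,0)$ nor $(0,1)$ dominates $(0,0)$. Hence credal classification also reveals the sign of $\min\beta$.

It remains to build the representing networks. We describe the unprimed ones; the primed ones use $U'$ in the same way. Write $I_{ab}$ for a new product node over the indicators of $X=a$ and $Y=b$. The likelihood vectors of $I_{11}$, $I_{01}$ and $I_{10}$ are $(1,0)$, $(0,1)$ and $(0,0)$.

**Part 1: lists.** Take the monic families $F_k,F'_k$ of Appendix A. For each $s$ and each composition $T=T_k^\pm\circ\dots\circ T_{s+1}^\pm$, with arbitrary signs, we build a network $S^{s,T}$ that represents $T(F_s)$ with factor $\kappa_s=2^{-s-3}$. For $s=k$ the composition is the identity, which gives the network we need.

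The map $T_i^\pm$ sends $(x,y)$ to $(x\mp R_i,\,y\mp2xR_i)$. So all polynomials involved have $|x|\le2R_1$, and $|y|$ grows by at most $5R_1^2$ per level. We can therefore use $K=6kR_1^2$ for all of them.

For $s=0$, let $p$ be the single element of $T(F_0)$. Use a precise sum node with children $I_{11},I_{01},I_{10}$. The weights are $U_1(p)/8$, $U_0(p)/8$ and the remaining mass.

For $s\ge1$, use a sum node with children $S^{s-1,T\circ T_s^+}$, $S^{s-1,T\circ T_s^-}$, $I_{11}$ and $I_{10}$. Its list contains, for each of the $m$ pairs $(z,\alpha)$ of level $s$, the probability vector

$$\Big(\frac1{2(1+\alpha)},\ \frac{\alpha}{2(1+\alpha)},\ \kappa_s\delta^2z^2,\ \frac12-\kappa_s\delta^2z^2\Big).$$

Since $T(1)=1$ and $U(1)=(\delta^2,0)$, these weights compute the image of (4) under $\kappa_s\,U\circ T$. By induction, $S^{s,T}$ represents $T(F_s)$.

The final network has $O(2^k)$ nodes and is constructed in time $2^{O(k)}$. By Lemma 4, dominance holds exactly for no-instances of SUBSET SUM. This proves part 1.

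**Part 2: inequalities.** Credal dominance is in coNP by [12, Theorem 4]. For hardness, take an instance $a_1,\dots,a_n$ of PARTITION. Put

$$M=1+\sum_ia_i,\qquad z_i=2^iM+a_i,\qquad z'_i=2^iM.$$

A signed sum of the $z_i$ equals a signed sum of the $z'_i$ exactly when some signed sum of the $a_i$ is zero. Indeed, their difference is a multiple of $M$ plus a signed sum of the $a_i$, and the latter has absolute value less than $M$.

Let $F$ consist of the polynomials $(\xi-x)^2$, where $x$ is a signed sum of the $z_i$, and define $F'$ likewise. By (5), $\min\beta$ equals $-1/4$ for yes-instances and is at least $3/4$ for no-instances. We take $K=(\sum_iz_i)^2$.

We describe $\operatorname{conv}F$ by repeated reflections, as in [9]; see [10] for a related hardness result on products of linear functions. Consider the polytope

$$W=\{(x_1,\dots,x_n):\ |x_i|\le z_i+x_{i-1}\text{ for all }i\},\qquad x_0=0 .$$

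On $W$ we have $|x_{i-1}|\le\sum_{j<i}z_j<z_i$. So the two inequalities with index $i$ are never tight together. The vertices are therefore exactly the points with $x_i=\pm(z_i+x_{i-1})$ for every $i$. Their last coordinates run over all signed sums of the $z_i$.

Map $W$ affinely to polynomials by

$$p=\xi^2-2x_n\xi+\sum_i(z_i^2+2z_ix_{i-1}).$$

At a vertex, the constant term telescopes to $\sum_i(x_i^2-x_{i-1}^2)=x_n^2$. Hence the image of $W$ is $\operatorname{conv}F$.

Now use a single sum node whose children are $I_{11}$, $I_{01}$ and $n+1$ copies of $I_{10}$. As the point ranges over $W$, its weights are

$$\frac{U_1(p)}8,\quad \frac{U_0(p)}8,\quad \frac{1+\delta x_1}{8n},\ \dots,\ \frac{1+\delta x_n}{8n},$$

followed by the remaining mass. These weights are nonnegative at the vertices, and hence on all of $W$. Each $x_i$ is an affine function of one weight, so the local set is described by $2n$ inequalities and three equations. This node represents $F$ with factor $1/8$.

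After the comparison step, the network has height four and four binary variables, and it is built in polynomial time. Dominance holds exactly for no-instances of PARTITION. □
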